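# Room for almost d atoms: average case analysis of simultaneous OMP in incoherent isotropic tight frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many atoms simultaneous orthogonal matching pursuit (SOMP, with the Euclidean selection rule) can recover from a multichannel signal with Gaussian coefficients. Existing guarantees for deterministic dictionaries stop at a fraction of the dimension $d$ and require about as many channels as atoms.

We consider incoherent tight frames that satisfy a computable fourth moment condition, which forces them to have at least of order $d^2$ atoms. For every fixed $\varepsilon>0$, we prove that SOMP with a few spare steps recovers most supports of size up to $(1-\varepsilon)d$. This holds with high probability, for any dynamic range and under small noise. For an explicit $\pm1$ dictionary, $O(\sqrt d\log^{3/2}d)$ channels and $o(\sqrt d)$ spare steps suffice.

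In the same frames, mixed norm minimisation typically fails between $(\frac12+\varepsilon)d$ and $(1-\varepsilon)d$ atoms, for any number of channels. We also show that the fourth moment condition cannot be dropped, and that $O(\log^2K)$ channels suffice for a random dictionary of $K$ atoms.

**Key-words:** simultaneous sparse approximation, greedy algorithm, average case analysis, tight frame, random subdictionary.

## 1 Introduction

A dictionary $\Phi=(\varphi_1,\dots,\varphi_K)$ is a family of $K\ge d$ unit vectors in $\mathbb R^d$. Its coherence is $\mu=\max_{k\ne\ell}|\langle\varphi_k,\varphi_\ell\rangle|$. Worst case theory guarantees that greedy algorithms find combinations of about $\mu^{-1}$ atoms, which is at most of order $\sqrt d$ when $K\ge2d$. Observing several channels with a common support does not improve this guarantee [19].

Gribonval, Rauhut, Schnass and Vandergheynst [10] showed that channels do help on average. For a tight frame and a random support of size $S$, their Theorem 3.6 applies when $S<d/37$ and the 2-Babel function is below $1/3$. Its failure probability contains a factor $2^S$, so it needs of order $S$ channels.

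Eldar and Rauhut [8] sharpened the analysis but kept that factor. They proved better bounds for mixed norm minimisation, and yet reported that SOMP often does best in simulations. This raises the question of the true capacity of SOMP, and of whether it exceeds that of convex relaxation. For a class of deterministic frames, we show that the capacity is the whole dimension, while mixed norm minimisation reaches at most half of it.

For a single channel, average case results give sparsity of order $d/\log K$ in incoherent tight frames. This is known for Basis Pursuit [18], and for OMP with decaying coefficients [15]. A constant fraction of $d$ was recently obtained for Basis Pursuit with randomly subsampled unitary matrices [5].

Subspace and rank aware methods reach $S=d-1$ when the coefficient matrix has rank $S$ and any $d$ atoms are independent [7, 13]. With fewer channels, their guarantees rest on isometry assumptions [13] or on Gaussian dictionaries [3, 11]. We know of no earlier guarantee for SOMP that approaches $S=d$ in a deterministic redundant dictionary.

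### 1.1 Signal model

We use the model of [10]. The $N$ channels are the columns of
$$Y=\Phi_\Lambda X+E,\qquad X=\Sigma^{1/2}U. \tag{1.1}$$
Here $|\Lambda|=S$, the $S\times N$ matrix $U$ has independent standard Gaussian entries, and $\Sigma=\operatorname{diag}(\sigma_i^2)_{i\in\Lambda}$. The numbers $\sigma_i>0$ are arbitrary and may depend on $\Lambda$. Their minimum is $\sigma_{\min}$. The noise $E$ may depend on $U$.

### 1.2 Recovery problem

Let $Q_J$ be the orthogonal projection onto the complement of $\operatorname{span}\Phi_J$. Starting from $I_0=\emptyset$, SOMP chooses
$$k_t\in\arg\max_{k\notin I_{t-1}}\|\varphi_k^\star Q_{I_{t-1}}Y\|_2,\qquad I_t=I_{t-1}\cup\{k_t\}.$$
This is 2-SOMP in the terminology of [10].

We allow some additional iterations, an idea used by Zhang [21] under the restricted isometry property. Put $I=I_{S+w}$ and $\hat X=\Phi_I^\dagger Y$. We say that SOMP *recovers $\Lambda$ with $w$ spare steps* if $\Lambda\subset I$, the matrix $\Phi_I$ is injective, and the $S$ rows of $\hat X$ with largest norm are those indexed by $\Lambda$. When $E=0$, this implies that $\hat X$ is exactly $X$ padded with zero rows.

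## 2 Technical tools and notations

### 2.1 Norms and projections

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $\varepsilon\in(0,1)$ is fixed, $S\le(1-\varepsilon)d$, and
$$\rho(J):=1-|J|/d.$$
If $A\cap J=\emptyset$ and $\Gamma=\Phi_A^\star Q_J\Phi_A$ is invertible, then
$$(\Gamma^{-1})_{kk}=\|Q_{J\cup A\setminus\{k\}}\varphi_k\|^{-2},\qquad k\in A. \tag{2.1}$$
The letters $C,c$ denote positive constants that may change from line to line. They never depend on $d,K,S,N$ or $\Sigma$.

### 2.2 Coherence and isotropy constant

Let $\Phi$ be a tight frame, so that $\Phi\Phi^\star=(K/d)\mathbf I$. Define
$$\theta:=\mu+\sqrt{\frac{\log K}{d}},\qquad \kappa(\Phi):=\frac{d^2}{K}\Big\|\big(\langle\varphi_k,\varphi_\ell\rangle^2-\tfrac1d\big)_{k,\ell}\Big\|.$$
Unlike a restricted isometry constant, the *isotropy constant* $\kappa(\Phi)$ is given by one eigenvalue computation.

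The matrix in its definition is the Gram matrix of the family $\varphi_k\varphi_k^\star-\mathbf I/d$. Hence $\kappa(\Phi)\le\kappa$ means that a uniformly chosen atom $\varphi$ satisfies
$$\mathbb E\,\varphi^\star M\varphi=\frac{\operatorname{tr}M}{d},\qquad \operatorname{Var}(\varphi^\star M\varphi)\le\frac{\kappa\|M\|_F^2}{d^2} \tag{2.2}$$
for all symmetric $M$. In particular,
$$\mathbb E\langle\varphi,v\rangle^4\le(1+\kappa)\|v\|^4/d^2,\qquad K\ge d^2/(1+\kappa), \tag{2.3}$$
where the second bound follows from the first with $v=\varphi_1$.

Variance conditions of this type are known to give the Marchenko–Pastur law for a random subdictionary; see [1], and [20] for dictionaries built from codes. We need more, because the subdictionaries that SOMP visits are chosen adaptively.

### 2.3 Probabilistic tools

We use three published results.

**(T1) Gaussian concentration [6].** For a fixed matrix $M$,
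$$\mathbb P\big(\|MU\|_F>\sqrt N\|M\|_F+s\|M\|\big)\le e^{-s^2/2}.$$
The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$.

**(T2) Freedman's inequality [9].** Suppose a martingale starts at zero, has increments bounded by $b$, and has conditional variances summing to at most $v$. The probability that its modulus ever reaches $s$ is at most $2\exp(-s^2/(2v+2bs))$.

**(T3) A special case of Tikhomirov's theorem [17].** Let $x\in\mathbb R^d$ be centred with identity covariance. Assume $\|x\|^2=d$ and $\mathbb E\langle x,v\rangle^4\le\beta$ for all unit vectors $v$. Then $2d$ independent copies satisfy $\|\sum_i x_ix_i^\star\|\le C(\beta)d$ with probability at least $1-1/d$.

## 3 Main results

**Theorem 3.1 (Capacity of SOMP in deterministic frames).** For all $\varepsilon,\kappa$ there are $C,c>0$ with the following property. Let $\Phi$ be a tight frame with $\kappa(\Phi)\le\kappa$ and $\theta\log K\le c$. Let
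$$S\le(1-\varepsilon)d,\qquad N\ge C\,\theta\,d\log K.$$
Then there is an integer $w\le C(1+d\log K/N)$ such that the following holds for all but a fraction $C/d$ of the supports $\Lambda$ of size $S$, and for every $\Sigma$.

With probability at least $1-2Se^{-N/4}-2K^{-d}$, SOMP recovers $\Lambda$ with $w$ spare steps for every noise matrix with
$$\|E\|\le c\,\sigma_{\min}\sqrt N. \tag{3.1}$$
Moreover, each row of $\hat X$ is within $\sqrt{2/\varepsilon}\,\|E\|$ of the true row.

The sparsity is optimal to first order, since for $S>d$ the signal does not determine $X$ even when $\Lambda$ is known. No bound on the dynamic range is needed.

**An explicit dictionary.** Let $d=2^n-1$ with $n\ge3$, and define
$$\varphi_{a,b}(x)=d^{-1/2}(-1)^{\operatorname{Tr}(ax+bx^3)},\qquad x\in\mathbb F_{2^n}\setminus\{0\},\quad a,b\in\mathbb F_{2^n}.$$
These $K=(d+1)^2$ atoms come from the dual of the double error correcting BCH code. By the BCH bound, the signs of a random atom are 4-wise independent [14]. So the frame is tight and $\kappa(\Phi)\le2$. The Carlitz–Uchiyama bound [14] gives $\mu\le(2\sqrt{d+1}+1)/d$.

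For large $d$, SOMP therefore recovers most supports of size $0.99d$ from $O(\sqrt d\log^{3/2}d)$ channels, with $o(\sqrt d)$ spare steps. With $d\log d$ channels, a bounded number of spare steps suffices.

Random dictionaries need far fewer channels, and their redundancy can be small.

**Theorem 3.2 (Random dictionaries).** For every $\varepsilon$ there are $C,c>0$ with the following property. Let the atoms be independent and uniform on the sphere, with $\log K\le cd$. Fix $\Lambda$ with $S\le(1-\varepsilon)d$, and let $N\ge C\log^2K$. With probability at least $1-Ce^{-cd}$ over $\Phi$, the conclusion of Theorem 3.1 holds for this $\Lambda$ and every $\Sigma$, again with $w\le C(1+d\log K/N)$.

We next compare SOMP with the convex programme studied in [8],
$$\min_Z\ \sum_{k=1}^K\|Z_{k,\cdot}\|\quad\text{subject to}\quad \Phi Z=Y. \tag{3.2}$$

**Theorem 3.3 (Mixed norm minimisation stops by $d/2$).** Let $\Phi$ be as in Theorem 3.1, let $(\frac12+\varepsilon)d\le S\le(1-\varepsilon)d$, and let $E=0$. For all but a fraction $C/d$ of the supports, every $\Sigma$ and every $N\ge1$, the true coefficients solve (3.2) with probability at most $C\theta^2/N$.

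Finally, tightness and incoherence alone do not imply the conclusion of Theorem 3.1.

**Proposition 3.4.** Let $\Phi$ be the union of the Dirac basis and a Hadamard basis, so that $\mu=d^{-1/2}$ and $\kappa(\Phi)=d/2$. Let $\Lambda$ be uniformly random of size $\lfloor0.9d\rfloor$. Set $\sigma_i=10$ on its Dirac atoms and $\sigma_i=1$ on the others. Let $E=0$ and $N\ge Cd$, for a suitable absolute constant $C$. With probability tending to one as $d\to\infty$, SOMP selects at least $\lfloor10^{-4}d\rfloor$ wrong atoms before any Hadamard atom.

## 4 Average case analysis of SOMP

### 4.1 Spirit of the proof

Suppose that SOMP has selected $J\subset\Lambda$, and write $\rho=\rho(J)$. Let $\sigma$ be the largest remaining standard deviation. In a neutral situation, the corresponding atom has squared correlation at least about $N\sigma^2\rho^2$. A wrong atom has at most about
$$N\sigma^2\rho\,(S-|J|)/d\le(1-\varepsilon)N\sigma^2\rho^2.$$
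So there is a margin all the way to $S=(1-\varepsilon)d$.

We do not ask that this hold for every $J$ and every atom, and count the exceptions instead. Each exception caused by the coefficients costs a factor $e^{-cN}$ in probability, while there are only $K^{O(d)}$ possible runs. This leaves room for $O(d\log K/N)$ exceptions in a whole run.

### 4.2 A general recovery result

**Definition 4.1.** Let $B\ge1$, let $m$ and $L\le d$ be positive integers, and put $\eta=(\varepsilon^2/(24B))^2$. A support $\Lambda$ is *$(B,m,L)$-regular* if it has the following three properties.

**(R1)** $\|\Phi_\Lambda\|\le B$.

**(R2)** $\Phi_A^\star Q_{\Lambda\setminus A}\Phi_A\succeq(\varepsilon/2)\mathbf I$ for every index set $A$ with $|A|\le L$.

**(R3)** Whenever $|A|\le L$ and $J\subset\Lambda\setminus A$, all but at most $m$ indices $k\in A$ satisfy
$$\rho(J)-\eta\le\|Q_{J\cup A\setminus\{k\}}\varphi_k\|^2\le\|Q_J\varphi_k\|^2\le\rho(J)+\eta \tag{4.1}$$
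and, if $A\cap\Lambda=\emptyset$, also
$$\|\Phi_\Lambda^\star Q_J\varphi_k\|^2\le(1-\varepsilon)\rho(J)^2+\eta. \tag{4.2}$$

Property (R2) is related to the weak restricted isometry property of [4]. It does not require a constant lower bound on the smallest singular value of $\Phi_\Lambda$.

**Theorem 4.2.** There are $C,c>0$ depending only on $\varepsilon,B,m$ with the following property. If $\Lambda$ is $(B,m,L)$-regular and the integer $w$ satisfies
$$C(1+d\log K/N)\le w\le L/2,$$
then the conclusion of Theorem 3.1 holds for this $\Lambda$, this $w$ and every $\Sigma$.

The rest of this section proves the theorem. By enlarging $C$, we may assume that $d$ is large.

A *path* is a sequence $k_1,\dots,k_T$ of distinct indices that has at most $L/2$ terms outside $\Lambda$ and satisfies $\Lambda\not\subset I_{T-1}$, where $I_t=\{k_1,\dots,k_t\}$. A path need not be greedy. Since $T\le2d$, there are at most $K^{3d}$ paths.

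Given a path, let $W=I_T\setminus\Lambda$, and call step $t$ *wrong* if $k_t\in W$. Put
$$Q^t=Q_{I_{t-1}},\qquad q_t=Q^t\varphi_{k_t},\qquad r_t=\rho(I_{t-1}\cap\Lambda)\in[\varepsilon,1].$$
The vectors $q_t$ are orthogonal and have norm at most one. Applying (R2) to $A=H\cup W$ gives
$$\Phi_H^\star Q^t\Phi_H\succeq(\varepsilon/2)\mathbf I\qquad\text{for }H\subset\Lambda\setminus I_{t-1},\ |H|\le L/2. \tag{4.3}$$

**Lemma 4.3.** Fix a path and put $m'=4m/\eta$.

(a) Let $H\subset\Lambda$ with $|H|\le L/2$. All but at most $m'$ indices $i\in H$ satisfy $\|Q^t\varphi_i\|^2\ge r_t-2\eta$ at every step $t$ with $i\notin I_{t-1}$.

(b) All but at most $m'$ wrong steps satisfy $\|\Phi_\Lambda^\star q_t\|\le(1-\varepsilon/3)r_t$.

*Proof.* Order $\Lambda$ by time of selection, with unselected atoms last. Let $J_b$ consist of the first $\min(S,b\lfloor\eta d\rfloor)$ atoms. There are at most $4/\eta$ such sets. For each $t$ there is a $b$ with $J_b\subset I_{t-1}\cap\Lambda\subset J_{b+1}$.

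For (a), apply (R3) with $A=H\cup W$ to every $J_b\setminus A$, and discard all exceptional indices. If $i\notin I_{t-1}$, then $I_{t-1}\subset(J_{b+1}\cup A)\setminus\{i\}$. So (4.1) gives
$$\|Q^t\varphi_i\|^2\ge\rho(J_{b+1})-\eta\ge r_t-2\eta.$$

For (b), do the same with $A=W$. For a wrong step that was not discarded,
$$\|Q_{J_b}\varphi_{k_t}-q_t\|^2=\|Q_{J_b}\varphi_{k_t}\|^2-\|q_t\|^2\le3\eta.$$
By (4.2) and (R1),
$$\|\Phi_\Lambda^\star q_t\|\le\sqrt{(1-\varepsilon)(r_t+\eta)^2+\eta}+B\sqrt{3\eta}\le(1-\varepsilon/2)r_t+4B\sqrt\eta.$$
The last term equals $\varepsilon^2/6$, which is at most $\varepsilon r_t/6$. ∎

### 4.3 Hidden atoms

Put $\gamma=\varepsilon/20$ and $Y_0=\Phi_\Lambda X$. Along a path, define
$$\tau_t=N^{-1/2}\max_{i\in\Lambda}\|\varphi_i^\star Q^tY_0\|.$$
Call $i\in\Lambda$ *hidden* if, at some step $t$,
$$i\notin I_{t-1}\qquad\text{and}\qquad(1+\gamma)\tau_t<\sigma_ir_t.$$

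To count hidden atoms we need a small ball estimate that does not depend on the variances. It is proved in Appendix A.

**Lemma 4.4.** Let $0<\gamma\le1/10$. Let $M$ be an $h\times h$ matrix with $\operatorname{tr}M\ge(1-\gamma/4)h$ and $\|M\|_F^2\le bh$. Let $D$ be positive diagonal, let $V$ be fixed, and let $G$ be a standard Gaussian $h\times N$ matrix. Then
$$\mathbb P\Big(\|D^{-1}MDG+V\|_F\le\frac{\sqrt{hN}}{1+\gamma}\Big)\le e^{-c(b,\gamma)hN}.$$

Set $h=\lceil C_0(1+d\log K/N)\rceil$ with $C_0$ large. The constant in Theorem 4.2 is chosen afterwards, so we may assume $h\le L/2$.

**Lemma 4.5.** Except with probability $K^{-d}$, every path has fewer than $h$ hidden atoms.

*Proof.* Fix a path, a set $H\subset\Lambda$ of size $h$, and for each $i\in H$ a step $t(i)$ with $i\notin I_{t(i)-1}$. There are at most $K^{6d}$ such choices. Define
$$M_{ij}=\langle Q^{t(i)}\varphi_i,\varphi_j\rangle/r_{t(i)},\qquad i,j\in H.$$
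By (R1), $\|M\|_F^2\le B^2h/\varepsilon^2$. The diagonal of $M$ is nonnegative, so Lemma 4.3(a) gives
$$\operatorname{tr}M\ge(h-m')(1-2\eta/\varepsilon)\ge(1-\gamma/4)h.$$

Let $D=\operatorname{diag}(\sigma_i)_{i\in H}$. The matrix with rows $\varphi_i^\star Q^{t(i)}Y_0/(\sigma_ir_{t(i)})$ equals $D^{-1}MDU_H+V$, where $V$ is independent of the rows $U_H$. If each $i\in H$ is hidden at step $t(i)$, this matrix has Frobenius norm below $\sqrt{hN}/(1+\gamma)$. By Lemma 4.4, that has probability at most $e^{-chN}\le K^{-7d}$. A union bound completes the proof. ∎

From now on, assume the event of Lemma 4.5. Assume also that every row of $U$ has norm between $\sqrt N/2$ and $2\sqrt N$, which fails with probability at most $2Se^{-N/4}$.

We need two bounds on $\tau_t$. Let $R=\Lambda\setminus I_{t-1}$ and $\Gamma=\Phi_R^\star Q^t\Phi_R$, so that $\|\Gamma X_R\|_F\le\sqrt{|R|N}\,\tau_t$. The first bound is
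$$\tau_t\ge\varepsilon\sigma_{\min}/4. \tag{4.4}$$
This is clear if $(1+\gamma)\tau_t\ge\sigma_{\min}r_t$. Otherwise all of $R$ is hidden, so $|R|<h$, and (4.3) gives (4.4).

For the second bound, (2.1) and (R2) show that the diagonal entries of $\Gamma^{-1}$ are at most $2/\varepsilon$. Hence $\|\Gamma^{-1}\|\le2d/\varepsilon$. Together with the triangle inequality, this gives
$$\frac{\varepsilon}{4d^{3/2}}\max_{i\in R}\sigma_i\le\tau_t\le2d\max_{i\in R}\sigma_i. \tag{4.5}$$

### 4.4 Proof of Theorem 4.2

**Step 1: levels.** Put $\lambda_a=(1+\gamma)^{-a}$ for $a\in\mathbb Z$. Given a path, define $a(t)$ by
$$\lambda_{a(t)+1}<\tau_t/r_t\le\lambda_{a(t)}.$$
For $a\le\max_ta(t)$, let $t_a$ be the first step with $a(t)\ge a$, and set
$$H_a=\{i\in\Lambda\setminus I_{t_a-1}:\sigma_i>(1+\gamma)\lambda_a\},\qquad D_a=\operatorname{diag}\Big(\frac{\sigma_i}{\lambda_a}\mathbf 1_{\{\sigma_i\le(1+\gamma)\lambda_a\}}\Big)_{i\in\Lambda}.$$
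Every element of $H_a$ is hidden. Summing a geometric series gives
$$\|D_a\|\le1+\gamma,\qquad \sum_aD_a^2\preceq C\,\mathbf I. \tag{4.6}$$
Since $Q^t$ annihilates the selected atoms,
$$Q^tY_0=Q^t\Phi_{H_a}X_{H_a}+\lambda_aQ^t\Phi_\Lambda D_aU\qquad\text{for }t\ge t_a. \tag{4.7}$$

**Step 2: one union bound.** Let $M_1$ be the matrix obtained by stacking the blocks $\Phi_{H_a}^\star Q^{t_a}\Phi_\Lambda D_a$. Let $M_2$ have one row $r_t^{-1}q_t^\star\Phi_\Lambda D_{a(t)}$ for each wrong step $t$.

Group the rows by level, and use (R1) and the orthogonality of the $q_t$. For both matrices this gives $\|M_jv\|^2\le C\sum_a\|D_av\|^2$. So $\|M_j\|\le C$ by (4.6).

Both matrices are determined by the path and the list $a(1),\dots,a(T)$. By (4.5), each $\lambda_{a(t)}$ is within a factor $Cd^2$ of some $\sigma_i$. Thus $a(t)$ belongs to a deterministic set of size at most $Cd\log d$, and at most $K^{Cd}$ matrices can occur. By (T1), except with probability $K^{-d}$, all of them satisfy
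$$\|M_jU\|_F\le\sqrt N\big(\|M_j\|_F+C\sqrt h\big). \tag{4.8}$$

**Step 3: hidden atoms carry little energy.** Put
$$n=\sum_a|H_a|,\qquad \mathcal E=\sum_a\frac{\|X_{H_a}\|_F^2}{N\lambda_a^2}.$$
Apply $\Phi_{H_a}^\star$ to (4.7) at $t=t_a$. The left side then has Frobenius norm at most $\lambda_a\sqrt{N|H_a|}$. Use (4.3), sum over $a$, and apply (4.8) with $\|M_1\|_F^2\le Cn$. The result is
$$\mathcal E\le C\big(n+\|M_1U\|_F^2/N\big)\le C(n+h).$$

If atom $i$ lies in $n_i\ge1$ of the sets $H_a$, then $\sigma_i/\lambda_a\ge(1+\gamma)^{n_i}\ge\gamma n_i$ for the last of them. Fewer than $h$ atoms are hidden, so
$$\mathcal E\ge\frac{\gamma^2}{4}\sum_in_i^2\ge\frac{\gamma^2n^2}{4h}.$$
The two bounds force $n\le Ch$. Therefore
$$\mathcal E\le Ch. \tag{4.9}$$

**Step 4: counting wrong steps.** Suppose that SOMP has not selected all of $\Lambda$ after $S+w$ steps. Then its run up to the $w$-th wrong step is a path.

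Take $c=\gamma\varepsilon/8$ in (3.1). At a wrong step, the greedy rule and (4.4) give
$$\|q_t^\star Y_0\|\ge\sqrt N\tau_t-2\|E\|\ge(1-\gamma)\sqrt N\tau_t\ge(1-2\gamma)\sqrt N\,\lambda_{a(t)}r_t.$$

Stack the $w$ rows $q_t^\star Y_0/(\sqrt N\lambda_{a(t)}r_t)$, and split each by (4.7) with $a=a(t)$. The $q_t$ are orthogonal, so the hidden atoms contribute at most $(B/\varepsilon)\sqrt{\mathcal E}$ in Frobenius norm. The remaining part is $M_2U/\sqrt N$, and Lemma 4.3(b) gives
$$\|M_2\|_F\le(1+\gamma)(1-\varepsilon/3)\sqrt w+C.$$
Combining this with (4.8) and (4.9), we obtain
$$(1-2\gamma)\sqrt w\le(1+\gamma)(1-\varepsilon/3)\sqrt w+C\sqrt h.$$
The two coefficients of $\sqrt w$ differ by at least $\varepsilon/6$. Hence $w\le Ch$, with a constant independent of $w$. This is a contradiction once the constant in Theorem 4.2 is large enough.

**Step 5: coefficients.** We now know that $I=I_{S+w}$ consists of $\Lambda$ and $w$ other atoms. For $k\in I$, apply (R2) to $A=(I\setminus\Lambda)\cup\{k\}$. It shows that $\varphi_k$ is at distance at least $\sqrt{\varepsilon/2}$ from the span of the other atoms of $I$.

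So $\Phi_I$ is injective, and the rows of $\Phi_I^\dagger$ have norm at most $\sqrt{2/\varepsilon}$. This gives the stated error bound, which is below $\sigma_{\min}\sqrt N/4$. The rows of $X$ have norm at least $\sigma_{\min}\sqrt N/2$, so the $S$ largest rows of $\hat X$ are those in $\Lambda$. ∎

## 5 Most supports are regular

### 5.1 Spirit of the proof

We first show that projecting out the whole random support leaves the dictionary incoherent. This involves no adaptivity and gives (R2).

Property (R3) concerns all subsets of $\Lambda$. Four moments do not directly bound from above the energy that a subset can remove from a test subspace. They do bound it from below, with overwhelming probability, as in the small ball method [12]. But the first step tells us how much energy the whole support removes. Since no part removes much less than its share, no part can remove much more.

### 5.2 The projected dictionary stays incoherent

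We add random atoms one at a time, as is done for extreme eigenvalues in [16].

**Lemma 5.1.** Let $\Phi$ be as in Theorem 3.1, and let $\Lambda$ be uniformly random of size $S$. Except with probability $2K^{-2}$, all indices $k,\ell$ satisfy
$$\big|\langle\varphi_k,Q_{\Lambda\setminus\{k,\ell\}}\varphi_\ell\rangle-\rho(\Lambda)\mathbf 1_{\{k=\ell\}}\big|\le C\theta. \tag{5.1}$$

*Proof.* Draw $j_1,\dots,j_S$ without replacement. Put
$$Z^t_{k\ell}=\langle\varphi_k,Q_{\{j_1,\dots,j_t\}}\varphi_\ell\rangle,\qquad \Delta_t=\max\big|Z^t_{k\ell}-(1-t/d)\langle\varphi_k,\varphi_\ell\rangle\big|,$$
where the maximum is over indices not yet drawn. Stop when $\Delta_t$ first exceeds $C_*\theta$. We choose $C_*\ge1$ below and then require $C_*\theta\le\varepsilon/2$. The other constants in this proof do not depend on $C_*$.

Fix $k,\ell$. Suppose that the process has not stopped at time $t$ and that neither index has been drawn. With $j=j_{t+1}$, define
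$$\zeta_t=\frac{Z^t_{kj}Z^t_{j\ell}}{Z^t_{jj}}\mathbf 1_{\{j\ne k,\ell\}}.$$
In all other cases put $\zeta_t=0$. Until the process stops or one of $k,\ell$ is drawn, we have $Z^{t+1}_{k\ell}=Z^t_{k\ell}-\zeta_t$.

Since $Z^t_{jj}\ge\varepsilon/2$, we have $|\zeta_t|\le CC_*^2\theta^2$. By (2.3), the conditional second moment of $\zeta_t$ is at most $C/d^2$. Tightness gives
$$\sum_{j=1}^KZ^t_{kj}Z^t_{j\ell}=\frac KdZ^t_{k\ell},\qquad \sum_{j=1}^K|Z^t_{kj}Z^t_{j\ell}|\le\frac Kd,$$
and atoms already drawn contribute zero to these sums. Also $1/Z^t_{jj}=(1-t/d)^{-1}+O(\Delta_t)$. So, while the process runs and $k,\ell$ are undrawn, the conditional mean of $\zeta_t$ is
$$\langle\varphi_k,\varphi_\ell\rangle/d+O(\Delta_t/d+1/K).$$

Apply (T2) to the centred sums for all pairs $k,\ell$, and note that $d/K\le C\theta$ by (2.3). Except with probability $K^{-4}$, up to and including the stopping time,
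$$\Delta_t\le C\theta(1+C_*^2\theta\log K)+\frac Cd\sum_{s<t}\Delta_s.$$
The discrete Gronwall inequality gives $\Delta_t\le C_1\theta(1+C_*^2\theta\log K)$. Take $C_*=2C_1$ and require $\theta\log K\le C_*^{-2}$. Then the process never stops.

The same argument applies after deleting any one or two positions from the sequence. A union bound over at most $2S^2$ cases proves (5.1). ∎

**Corollary 5.2.** Assume (5.1), and let $0<\alpha\le\varepsilon/2$. If $L\le c\alpha/\theta$, then every $A$ with $|A|\le L$ satisfies
$$\|\Phi_A^\star\Phi_A-\mathbf I\|\le\alpha,\qquad \Phi_A^\star Q_{\Lambda\setminus A}\Phi_A\succeq(\rho(\Lambda)-\alpha)\mathbf I. \tag{5.2}$$

*Proof.* The first bound follows from $L\mu\le\alpha$. For the second, define sensing atoms $\psi_k=Q_{\Lambda\setminus\{k\}}\varphi_k$. We claim that
$$\Psi^\star\Phi-\rho(\Lambda)\mathbf I\quad\text{and}\quad\Psi^\star\Psi-\rho(\Lambda)\mathbf I\quad\text{have entries of size }O(\theta). \tag{5.3}$$
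Each entry is zero or is covered by (5.1), except for $\langle\psi_k,\psi_\ell\rangle$ with distinct $k,\ell\in\Lambda$. In that case, let $u,v$ be the images of $\varphi_k,\varphi_\ell$ under $Q_{\Lambda\setminus\{k,\ell\}}$. Then
$$\langle\psi_k,\psi_\ell\rangle=-\langle u,v\rangle\Big(1-\frac{\langle u,v\rangle^2}{\|u\|^2\|v\|^2}\Big)=O(\theta).$$

The columns of $\Psi_A$ are orthogonal to those of $\Phi_{\Lambda\setminus A}$. Consequently
$$\|Q_{\Lambda\setminus A}\Phi_Ax\|^2\ge\frac{\|\Psi_A^\star\Phi_Ax\|^2}{\|\Psi_A\|^2}\ge\frac{(\rho(\Lambda)-CL\theta)^2}{\rho(\Lambda)+CL\theta}\|x\|^2\ge(\rho(\Lambda)-3CL\theta)\|x\|^2.\qquad∎$$

### 5.3 All partial projections

**Lemma 5.3.** Given $\varepsilon,\kappa,B$, there are $\alpha\in(0,\varepsilon/2]$, $m$ and $c$ such that the following holds for large $d$ and $L\le cd/\log K$. In the setting of either Theorem 3.1 or Theorem 3.2, outside an event of probability $2^{-d}$, properties (R1) and (5.2) imply (R3).

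*Proof.* We first treat a deterministic frame, with $\Lambda$ drawn as an ordered sequence. We choose a small $\alpha$ and then a large integer $\nu$. The constants $C$ depend on neither.

**Step 1: test subspaces.** For each $A$ with $|A|\le L$, fix a net of the $\nu$-dimensional subspaces $F\subset\operatorname{span}\Phi_A$, with accuracy $\alpha$ in the spectral norm of the projections $P_F$. Discretising orthonormal bases gives a net of size at most $(C\nu/\alpha)^{L\nu}$. For $c$ small, there are at most $2^d$ pairs $(A,F)$.

Put $f(J)=\operatorname{tr}(P_FQ_J)/\nu$. Call an atom $\varphi$ *typical for $(F,J)$* if
$$\Big|\frac d\nu\|P_FQ_J\varphi\|^2-f(J)\Big|\le\alpha,\qquad \|Q_J\varphi\|^2\le\frac{\operatorname{tr}Q_J}{d}+\alpha.$$
Suppose the atoms of $J$ have been revealed. By (2.2) and Chebyshev's inequality, the next atom is atypical with conditional probability at most $p=4\kappa/(\alpha^2\nu)$. This includes a factor two for sampling without replacement.

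Fix $F$ and two disjoint sets of positions $J,J'$. Consider the following two counts:

* the number of $j\in J'$ whose atom is atypical for $(F,J)$;
* the number of $j\in J'$ whose atom is atypical for $(F,J\cup\{j'\in J':j'<j\})$.

Reveal $J$ first and then $J'$ in order. Each count reaches $\alpha d$ with probability at most $2^dp^{\alpha d}$. There are at most $2^d3^d$ choices of $(F,J,J')$. For $\nu$ large enough, all counts are therefore below $\alpha d$, except with probability $2^{-d}$.

Assume this event, together with (R1) and (5.2). In particular, the atoms of $\Lambda$ are linearly independent.

**Step 2: every part removes its share.** Adding an atom $\varphi$ to $J$ lowers $f$ by
$$\frac{\|P_FQ_J\varphi\|^2}{\nu\|Q_J\varphi\|^2}.$$
For a typical atom, this is at least $f(J)/(d\rho(J))-C\alpha/d$. At the same time $\rho$ drops by $1/d$. So the ratio $y=f/\rho$ increases by at most $C\alpha/d$ at a typical step, and by at most $C/d$ at any step. It follows that
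$$y(J_2)\le y(J_1)+C\alpha\qquad\text{for all }J_1\subset J_2\subset\Lambda.$$
Now $y(\emptyset)=1$. By (5.2) and $L\le\alpha d$, we also have $y(\Lambda\setminus A)\ge1-C\alpha$. Hence
$$|f(J)-\rho(J)|\le C\alpha\qquad\text{for all }J\subset\Lambda\setminus A. \tag{5.4}$$

**Step 3: correlations with the support.** Let $A\cap\Lambda=\emptyset$, and let $D\subset\Lambda\setminus J$ index the atoms that are atypical for $(F,J)$. Then $|D|\le\alpha d$. Since $Q_J\Phi_D=(Q_J-Q_{J\cup D})\Phi_D$, (5.4) gives
$$\nu^{-1}\|P_FQ_J\Phi_D\|_F^2\le B^2\big(f(J)-f(J\cup D)\big)\le C\alpha.$$
Each other atom of $\Lambda\setminus J$ contributes at most $(f(J)+\alpha)/d$. Since $(S-|J|)/d\le(1-\varepsilon)\rho(J)$, we obtain
$$\nu^{-1}\|P_FQ_J\Phi_\Lambda\|_F^2\le(1-\varepsilon)\rho(J)^2+C\alpha. \tag{5.5}$$

**Step 4: from subspaces to atoms.** By approximation, (5.4) and (5.5) hold for every $\nu$-dimensional subspace of $\operatorname{span}\Phi_A$. For each of these three one-sided bounds, the corresponding quadratic form on $\operatorname{span}\Phi_A$ therefore has fewer than $\nu$ eigenvalues that violate it.

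Put $\rho=\rho(J)$ and $\Gamma=\Phi_A^\star Q_J\Phi_A$. By (5.2), $\Phi_A$ is within $\alpha$ of an isometry and $\Gamma\succeq(\varepsilon/2)\mathbf I$. So there are orthogonal projections $\Pi_1,\Pi_2,\Pi_3$ of rank below $\nu$ with
$$\Gamma\preceq(\rho+C\alpha)\mathbf I+C\Pi_1,\qquad \Gamma^{-1}\preceq(\rho^{-1}+C\alpha)\mathbf I+C\Pi_2,$$
$$\Phi_A^\star Q_J\Phi_\Lambda\Phi_\Lambda^\star Q_J\Phi_A\preceq\big((1-\varepsilon)\rho^2+C\alpha\big)\mathbf I+C\Pi_3.$$
At most $m=\lceil3\nu/\alpha\rceil$ diagonal entries of $\Pi_1+\Pi_2+\Pi_3$ exceed $\alpha$. At every other index, these inequalities and (2.1) give (4.1) and (4.2), provided $C\alpha\le\eta$.

**Random dictionaries.** The uniform law on the sphere satisfies (2.2) with $\kappa=2$. For each $A$, condition on $\Phi_A$ before choosing its net, and restrict $J,J'$ to $\Lambda\setminus A$. Steps 2–4 use only such sets, so the proof is unchanged. ∎

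### 5.4 Proof of Theorem 3.1

Generate $\Lambda$ as the first $S$ distinct values in a sequence of independent uniform draws. By (2.3), the expected number of repetitions among the first $2d$ draws is bounded. So these draws contain $\Lambda$, except with probability $C/d$. Apply (T3) to $x=\pm\sqrt d\,\varphi$ with an independent random sign. This gives (R1) with $B=B(\kappa)$.

Take $\alpha,m$ from Lemma 5.3, and set $L=\lfloor c'/\theta\rfloor$ with $c'$ small. Then $L\le c'd/\log K$, because $\log K\le d$. Lemma 5.1 and Corollary 5.2 give (5.2), and hence (R2). Lemma 5.3 gives (R3).

Thus all but a fraction $C/d$ of the supports are regular. The assumptions on $N$ and $\theta$ ensure that the smallest $w$ allowed by the lower bound in Theorem 4.2 is at most $L/2$. ∎

### 5.5 Proof of Theorem 3.2

Write $\varphi_k=g_k/\|g_k\|$, where the $g_k$ are the columns of a standard Gaussian matrix $G$. Take $\alpha,m$ from Lemma 5.3 with $B=3$, and set $L=\lfloor c'd/\log K\rfloor$.

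Given $G_{\Lambda\setminus A}$, the matrix $Q_{\Lambda\setminus A}G_A$ is standard Gaussian in a space of dimension at least $d-S$. Apply the singular value bound in (T1) to this matrix, to $G_A$, to $G_\Lambda$ and to each $g_k$, with $s$ a small multiple of $\alpha\sqrt d$.

For $c'$ small, a union bound over at most $K^L$ sets gives (R1) and (5.2), except with probability $Ce^{-cd}$. Lemma 5.3 gives (R3). Theorem 4.2 now applies, because $N\ge C\log^2K$ and $\log K\le cd$. ∎

## 6 Limits of recovery

### 6.1 Proof of Theorem 3.3

Assume (5.1), and put $\Gamma=\Phi_\Lambda^\star\Phi_\Lambda$. Its inverse is the Gram matrix of the vectors $\psi_i/\|\psi_i\|^2$, $i\in\Lambda$. By (5.3), the off-diagonal entries of $\Gamma^{-1}$ are $O(\theta)$, and
$$\operatorname{tr}\Gamma^{-1}\ge\frac{S}{\rho(\Lambda)+C\theta}\ge(1+2\varepsilon)d.$$

Let $V$ be obtained from $X$ by normalising its rows. If the true coefficients solve (3.2), the optimality condition provides a $d\times N$ matrix $\Xi$ with $\Phi_\Lambda^\star\Xi=V$ and $\|\varphi_k^\star\Xi\|\le1$ for all $k$. Tightness then gives
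$$\operatorname{tr}(V^\star\Gamma^{-1}V)\le\|\Xi\|_F^2=\frac dK\sum_k\|\varphi_k^\star\Xi\|^2\le d.$$

The rows of $V$ are independent and uniform on the unit sphere. So the left side has mean $\operatorname{tr}\Gamma^{-1}$ and variance
$$\frac2N\sum_{i\ne j}(\Gamma^{-1})_{ij}^2\le\frac{C\theta^2d^2}{N}.$$
Chebyshev's inequality completes the proof. ∎

### 6.2 Proof of Proposition 3.4

By (T1), with probability tending to one, $\|v^\star U\|/\sqrt N$ is within one percent of $\|v\|$ for every $v$. It therefore suffices to compare the scores $\|\varphi_k^\star Q_J\Phi_\Lambda\Sigma^{1/2}\|$ with this tolerance. With probability tending to one, $\Lambda$ contains $(0.45+o(1))d$ atoms from each basis.

Suppose that only Dirac atoms have been selected. Then any remaining correct Dirac atom has score at least $10$, and all other atoms have score below $7$. So SOMP first selects the set $J$ of correct Dirac atoms.

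Let $R=\Lambda\setminus J$ and $\rho=\rho(J)$. For a Hadamard atom $\varphi_k$ we have $\langle\varphi_k,Q_J\varphi_k\rangle=\rho$. The numbers $\langle\varphi_k,Q_J\varphi_i\rangle^2$ over the other Hadamard atoms sum to $\rho-\rho^2$.

By Hoeffding's inequality for the random set $J$, all these numbers are $O(\log d/d)$ with high probability. A second application, to the random set $R$, bounds every Hadamard score by
$$\big(0.55^2+0.45(0.55-0.55^2)+o(1)\big)^{1/2}<0.644.$$

Selecting $w\le10^{-4}d$ further Dirac atoms changes these scores by at most $\sqrt{w/d}\le0.01$. Meanwhile, every unselected Dirac atom keeps the score $\sqrt{|R|/d}>0.67$. Since $1.01\cdot0.654<0.99\cdot0.67$, the next $\lfloor10^{-4}d\rfloor$ selections are all wrong. ∎

## 7 Conclusions and outlook

In incoherent tight frames with bounded isotropy constant, SOMP with a few spare steps recovers most supports of any size up to $(1-\varepsilon)d$, for every variance profile. Between $(\frac12+\varepsilon)d$ and $(1-\varepsilon)d$ it succeeds where mixed norm minimisation fails. This gives a rigorous instance of the advantage observed in [8].

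The results have several limits. They concern the Euclidean selection rule, and they do not assert recovery in exactly $S$ steps. The constants grow very quickly as $\varepsilon$ decreases. The isotropy condition excludes deterministic frames of small redundancy, where Proposition 3.4 shows that the behaviour can be different. We also do not know whether polylogarithmically many channels suffice for the explicit dictionary of Section 3. By Theorem 4.2, this would follow from regularity with $L$ of order $d/\operatorname{polylog}d$.

## A Proof of Lemma 4.4

The matrices $M$ and $M'=D^{-1}MD$ have the same eigenvalues $z_1,\dots,z_h$. The trace assumption and Schur's inequality give
$$\sum_j|z_j|\ge(1-\gamma/4)h,\qquad \sum_j|z_j|^2\le bh.$$

Put $z_*=4b/\gamma$. Eigenvalues of modulus above $z_*$ contribute at most $\gamma h/4$ to the first sum. By the Cauchy–Schwarz inequality,
$$\sum_{|z_j|\le z_*}|z_j|^2\ge(1-\gamma/2)^2h\ge(1-\gamma)h.$$

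Weyl's majorant theorem [2, Theorem II.3.6] states that $\sum_jf(|z_j|)\le\sum_jf(s_j)$, where the $s_j$ are the singular values, whenever $x\mapsto f(e^x)$ is increasing and convex. Apply it to $M'$ with $f(x)=\log(1+sx^2)$ and $s=\gamma/(2z_*^2)$. Using $\log(1+x)\ge x-x^2$, we get
$$\log\det(\mathbf I+sM'M'^\star)\ge s(1-\gamma/2)(1-\gamma)h\ge s(1-1.5\gamma)h.$$

A Gaussian integral gives, for every $V$,
$$\mathbb E\exp\big(-\tfrac s2\|M'G+V\|_F^2\big)\le\det(\mathbf I+sM'M'^\star)^{-N/2}.$$
Finally, $(1+\gamma)^{-2}\le1-1.7\gamma$ for $\gamma\le1/10$. Markov's inequality therefore bounds the required probability by $\exp(-s\gamma hN/10)$. ∎
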